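\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\pro}{{\mathbb P}}
\newcommand{\esp}{{\mathbb E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\ii}{{\mathrm i}}

\title{Entropy, Memory and the Exact Accuracy of the Excursion
Bootstrap for Chains of Infinite Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section*{Abstract}

We determine the accuracy of the bootstrap which resamples the
excursions of a chain of infinite order between the occurrences of its
first $k$ symbols. If the chain has entropy $h$ and loses memory at
exponential rate $c$, the studentized bootstrap based on $e^{\alpha k}$
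excursions is second-order correct for $h<\alpha<h+2c$. Its best error,
for a sample of length $n$, is $n^{-(c+h)/(c+2h)+o(1)}$. The window and
the exponent are sharp. With a modified studentization the error is at
most $n^{-(2c+3h)/(2c+4h)+o(1)}$, which for every $c>0$ is below the
rate $n^{-3/4}$ of the moving block bootstrap. No Cram\'er or
non-lattice condition is assumed.

\section{Introduction.}\label{intro}

In this paper we determine the accuracy of the bootstrap that Collet,
Duarte and Galves (2005) proposed for chains of infinite order on a
finite alphabet. Their procedure cuts the sample at each occurrence of
its first $k$ symbols and resamples $m=[e^{\alpha k}]$ of the resulting
excursions as if they were independent. They proved that the
bootstrapped mean is asymptotically normal when the exponential rate $c$
at which the chain loses memory is large enough. This leaves open
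whether the procedure goes beyond the normal approximation, and whether
anything is gained by cutting at a string rather than at fixed times.

We answer both questions for every $c>0$. Let $h$ be the entropy of the
chain and $n$ the length of the sample. The bootstrap of the studentized
mean is second-order correct, that is, its error is $o(n^{-1/2})$,
whenever $h<\alpha<h+2c$. The best choice of $\alpha$ gives the error
$n^{-(c+h)/(c+2h)+o(1)}$. Neither the window nor the exponent can be
improved. If the covariances of neighbouring excursions are included in
the studentization, the same resampling has error at most
$n^{-(2c+3h)/(2c+4h)+o(1)}$, and this exponent always exceeds $3/4$.

The reason is the following. Resampling blocks of mean length $\ell$
produces two errors. Only $m=n/\ell$ blocks are available, which costs
$1/m$. The dependence across the cuts is lost, which costs $1/\ell$ when
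the cuts are made at fixed times. These two errors cannot both be
$o(n^{-1/2})$. At an occurrence of a string of length $k$, however, the
past and the future are independent up to an error $e^{-ck}$. What
remains of their dependence involves only the symbols close to the cut,
and these have little influence on an excursion of length
$\ell\approx e^{hk}$. We show that the two gains multiply. The
normalized mixed moments of different excursions are at most of order
$e^{-ck}\ell^{-1}$ in degree two and $e^{-ck}\ell^{-3/2}$ in degree
three. These two estimates give the two exponents above.

For Markov chains the resampling of excursions goes back to Athreya and
Fuh (1992). Second-order results for the bootstrap of Markov chains were
obtained by Datta and McCormick (1995) and by Bertail and Cl\'emen\c{c}on
(2006). The latter reach the order $n^{-1}$ for stationary chains with
an atom, whose excursions are exactly independent. Without a Markov
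structure the standard method is the moving block bootstrap of K\"unsch
(1989). Davison and Hall (1993) showed that its naive studentization is
not second-order correct. G\"otze and K\"unsch (1996) obtained the error
$n^{-3/4+\epsilon}$ by studentizing the original statistic differently
from its bootstrap version, and we borrow this idea for our second
statistic. Other ways of reducing the effect of the cuts on variance
estimates are the matching of blocks (Carlstein et al.\ 1998), tapering
(Paparoditis and Politis 2001) and the fitting of context trees
(B\"uhlmann 2002). For dynamical systems see Fernando and Zou (2021).

The second-order results just quoted assume Cram\'er's condition or a
non-lattice condition. On a finite alphabet the first always fails, and
the second fails for the frequency of any symbol or pattern. The
difficulty is real, since for lattice observations Efron's bootstrap of
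the mean has an error of order $n^{-1/2}$ (Singh 1981). Some discrete
statistics are nevertheless known to have smooth expansions (G\"otze and
van Zwet 2006, Decrouez and Hall 2013). Here the smoothness comes from
the squares of the excursion sums. We extract it by Weyl's differencing,
a device used for quadratic statistics by G\"otze (1979). The
replacement of the chain by a Markov approximation follows Collet,
Duarte and Galves, but we apply it to the sequence of excursions.

Section \ref{nota} contains the definitions and the statements. In
section \ref{prelim} we prove the estimates on excursions. Section
\ref{proofedge} establishes an Edgeworth expansion for sequences which
are close to Markov chains. The main result is proved in section
\ref{proofmain} and its sharpness in section \ref{proofsharp}.

\section{Notations, definitions and statement of the main
results.}\label{nota}

Let $(X_t)_{t\in\mathbb Z}$ be a stationary process with values in a
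finite alphabet $A$. A \emph{past} is a sequence
$\x=(\ldots,x_{-1},x_0)$, and $p(a|\x)$ is the conditional probability
that the symbol $a$ follows it. We observe the chain through
$f_t=f(X_{t-r+1},\ldots,X_t)$, where $f:A^r\to\mathbb R$ is fixed, and
we want to estimate $\mu=\esp(f_0)$. Let $\beta_l$ be the supremum of
$|p(a|\x)-p(a|\x')|$ over all $a$ and all pasts sharing their last $l$
symbols. We make three hypotheses.

\medskip
${\bf H_1}$\quad There is $\delta>0$ such that $p(a|\x)\ge\delta$ for
all $a$ and $\x$.

\smallskip
${\bf H_2}$\quad There is $c>0$ such that $\beta_l=O(e^{-cl})$.

\smallskip
${\bf H_3}$\quad $\sigma^2=\sum_{t\in\mathbb Z}\cov(f_0,f_t)>0$.
\medskip

These are the hypotheses of Collet, Duarte and Galves, except that we
allow no forbidden transitions and do not impose their restriction
$c>18\ln(1/\delta)$. The entropy
$h=-\esp\ln p(X_1|\ldots,X_{-1},X_0)$ is positive.

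Fix a string $w$ of length $k\ge r$, which plays the role of the initial
string of the sample. We number the symbols so that it ends at time $0$,
and put
\[
\pro_w=\pro\big(\,\cdot\,\big|\,(X_{1-k},\ldots,X_0)=w\big),\qquad
\ell=1/\pro\big((X_{1-k},\ldots,X_0)=w\big).
\]
By ${\bf H_1}$ we have $(1-\delta)^{-k}\le\ell\le\delta^{-k}$. Let
$\cdots<R_{-1}<R_0=0<R_1<\cdots$ be the times at which an occurrence of
$w$ ends. The $i$-th excursion, its length and its sum are
\[
\xi_i=(X_{R_{i-1}+1},\ldots,X_{R_i}),\qquad D_i=R_i-R_{i-1},\qquad
S_i=\sum_{R_{i-1}<t\le R_i}f_t .
\]
Cutting at the left end of each occurrence, as in the original
procedure, gives the same lengths and sums. Under $\pro_w$ the
excursions form a stationary sequence with $\esp_w(D_i)=\ell$ (Kac
1947). The sample consists of $\xi_1,\ldots,\xi_m$, so that its expected
length is
\[
n=m\ell .
\]

The estimator of $\mu$ is $\hat\mu=\sum_{i\le m}S_i/R_m$. We consider
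the studentized statistics
\[
T_J=\frac{R_m(\hat\mu-\mu)}
{\Big(\sum_{|i-j|\le J}(S_i-\hat\mu D_i)(S_j-\hat\mu D_j)\Big)^{1/2}},
\qquad J\in\{0,k\},
\]
where $i$ and $j$ run over $\{1,\ldots,m\}$. Thus $T_0$ treats the
excursions as independent, while $T_k$ includes their covariances up to
lag $k$.

The bootstrap draws $\xi^*_1,\ldots,\xi^*_m$ independently and uniformly
from $\xi_1,\ldots,\xi_m$. We write $\pro^*$ for the probability given
the sample, $D_i^*$ and $S_i^*$ for the length and the sum of $\xi_i^*$,
$R_m^*=\sum_iD_i^*$ and $\mu^*=\sum_iS_i^*/R_m^*$. For both values of
$J$ the bootstrap statistic is
\[
T^*=\frac{R^*_m(\mu^*-\hat\mu)}
{\big(\sum_i(S^*_i-\mu^*D^*_i)^2\big)^{1/2}} .
\]
A statistic is set equal to $0$ when the sum under its square root is
not positive. The error of the bootstrap is
\[
\Delta_J=\sup_{|x|\ge1/k}\big|\pro^*(T^*\le x)-\pro_w(T_J\le x)\big| .
\]
We leave out a shrinking neighbourhood of the origin, where $T_J$ may
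have a large atom when $f$ is integer valued. This affects no confidence
level other than $1/2$.

We call $w$ \emph{simple} if no proper prefix of $w$ longer than
$(2/\delta)\ln k$ is also a suffix of $w$. We will see that the initial
string is almost surely simple for all large $k$.

The following conventions hold throughout. The string $w$ is simple, $k$
is large, and $e^{\alpha_0k}\le m\le e^{\alpha_1k}$, where
$0<\alpha_0<\alpha_1$ are arbitrary and fixed. In particular $k$ is of
the order of $\ln n$. All estimates are uniform in $w$ and $m$, and $C$
denotes a constant which may change from line to line. We write
$a\lesssim b$, or $a=\Ot(b)$, if $|a|\le k^Cb$. A quantity is
\emph{negligible} if it is $O(e^{-Nk})$ for every $N$. An event has
\emph{overwhelming} probability if its complement has negligible
probability.

\begin{theorem}\label{main}
Assume ${\bf H_1}$, ${\bf H_2}$ and ${\bf H_3}$, and put
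\[
\mathcal B_0=\frac1m+\frac{e^{-ck}}{\ell},\qquad
\mathcal B_k=\frac1m+\frac{e^{-ck}}{\ell\sqrt n}.
\]
For $J\in\{0,k\}$ we have $\Delta_J\lesssim\mathcal B_J$ with
overwhelming $\pro_w$-probability. Moreover, if $\gamma\in(0,1)$ is
fixed, $\gamma\ne1/2$, and $t^*_\gamma$ is the $\gamma$-quantile of
$T^*$ under $\pro^*$, then
\[
\big|\pro_w(T_J\le t^*_\gamma)-\gamma\big|\lesssim\mathcal B_J .
\]
\end{theorem}

\begin{corollary}\label{rates}
Let $w$ be the string of the first $k$ symbols of the realization. The
following statements hold almost surely as $k\to\infty$.
\begin{enumerate}
\item[(i)] If $m=[e^{\alpha k}]$ with $\alpha>0$, then
\begin{equation}\label{exponent}
\Delta_0\le n^{-\min(\alpha,\,c+h)/(\alpha+h)+o(1)} .
\end{equation}
Hence $\Delta_0=o(n^{-1/2})$ for $h<\alpha<h+2c$, and
$\Delta_0\le n^{-(c+h)/(c+2h)+o(1)}$ for $\alpha=c+h$.
\item[(ii)] If $m=[e^{(2c+3h)k}]$, then
$\Delta_k\le n^{-(2c+3h)/(2c+4h)+o(1)}$.
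\item[(iii)] Suppose that $m$ is chosen from the first excursion, that
the procedure is applied to $\xi_{k+2},\ldots,\xi_{k+m+1}$, and that the
law of $T_J$ is taken conditionally on the first excursion. Then
$m=[D_1e^{\sqrt k}]$ gives $\Delta_0=o(n^{-1/2})$, and
$m=[D_1^3e^{\sqrt k}]$ gives $\Delta_k=o(n^{-3/4})$.
\end{enumerate}
\end{corollary}

The choices in (iii) require no knowledge of $c$ or $h$. For a Markov
chain of finite order $c$ is arbitrary, and (i) gives the error
$n^{-1+\epsilon}$ for large $\alpha$. The next theorem shows that both
terms of $\mathcal B_0$ are really present.

\begin{theorem}\label{sharp}
\begin{enumerate}
\item[(i)] Under ${\bf H_1}$, ${\bf H_2}$ and ${\bf H_3}$, and for
$J\in\{0,k\}$, we have $\pro_w(\Delta_J\ge k^{-C}/m)\to1$.
\item[(ii)] Given $c>0$, let $A=\{-1,1\}$, $r=1$, $f(a)=a$ and
\begin{equation}\label{example}
p(a|\x)=\frac12\Big(1+a\,\frac{1-e^{-c}}{10}
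\sum_{j\ge0}e^{-cj}x_{-j}\Big).
\end{equation}
Then the three hypotheses hold, $\beta_l=e^{-cl}/10$, and
$\pro_w(\Delta_0\ge k^{-C}\mathcal B_0)\to1$.
\end{enumerate}
\end{theorem}

Thus second-order correctness fails for every chain when $\alpha<h$. For
the chain (\ref{example}) the bound (\ref{exponent}) is an equality, in
probability, for every $\alpha$, and second-order correctness fails also
when $\alpha>h+2c$. We do not claim that the second term of
$\mathcal B_k$ is sharp, nor that these rates are optimal among all
statistical procedures.

The proofs rest on an Edgeworth expansion which applies both to the
excursions and to their bootstrap copies. For each $k$, let
$(\xi_i)_{i\in\mathbb Z}$ now be any stationary sequence in a countable
set, with marginal law $q$. Let $y$ and $d$ be real functions on this
set, $y_i=y(\xi_i)$ and $d_i=d(\xi_i)$. Define
\begin{equation}\label{abstractT}
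T_J=\frac{\sum_{i\le m}y_i}{\big(\sum_{|i-j|\le J}z_iz_j\big)^{1/2}},
\qquad z_i=y_i-\vartheta d_i,\qquad
\vartheta=\frac{\sum_{i\le m}y_i}{\sum_{i\le m}d_i},
\end{equation}
and
\begin{gather*}
v_J=\sum_{|j|\le J}\esp(y_0y_j),\qquad v=v_k,\qquad
\kappa=q(y^3),\qquad\rho=q(yd),\\
\Theta=|v-1|\,(|\kappa|+|\rho|)+\sup_{j\ne0}|\esp(y_0d_j)|
+\sup_{i\in\mathbb Z,\ j\ne0}|\esp(y_0y_iy_j)|,\\
\chi(a,b)=1-\big|q\big(e^{\ii(ay+by^2)}\big)\big|^2
=\var_q\big(e^{\ii(ay+by^2)}\big).
\end{gather*}
Divide $\xi_1,\ldots,\xi_m$ into $M=[m/k]$ consecutive groups
$\Xi_1,\ldots,\Xi_M$ of $k$ terms each, the last group also taking the
remainder. The hypotheses are the following.

\medskip
${\bf M_1}$\quad We have $|y|+|d|\lesssim1$ and $v\to1$. The numbers
$q(y)$, $q(y^2)-1$ and $q(d)-1$ are negligible.

\smallskip
${\bf M_2}$\quad The law of $(\Xi_1,\ldots,\Xi_M)$ is at negligible
total variation distance from the law $\widetilde\pro$ of a Markov chain
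whose initial and transition densities, with respect to products of
copies of $q$, tend uniformly to $1$.

\smallskip
${\bf M_3}$\quad A function of $(\xi_i)_{i\le0}$ and a function of
$(\xi_i)_{i>k}$, both bounded by $1$, have a uniformly negligible
covariance.

\smallskip
${\bf M_4}$\quad For $|a|\le m$ and $|b|\le1$ we have
$b^2\lesssim\chi(a,b)+1/m$. If in addition $|a|\le e^{\sqrt k}$, then
$\min(a^2,1)\lesssim\chi(a,b)+1/m$.
\medskip

Let $\Phi$ and $\phi$ be the standard normal distribution function and
density, and put
\[
\pi_{\kappa,\rho}(x)=\Big(\frac\kappa6(2x^2+1)-\rho x^2\Big)\phi(x).
\]

\begin{theorem}\label{edge}
Under ${\bf M_1}$--${\bf M_4}$, for $J\in\{0,k\}$,
\[
\sup_{|x|\ge1/k}\Big|\pro(T_J\le x)-\Phi\big(x\sqrt{v_J/v}\big)
-\frac{\pi_{\kappa,\rho}(x)}{\sqrt m}\Big|
\lesssim\frac1m+\frac\Theta{\sqrt m}.
\]
The estimate is uniform over any family of sequences which satisfy the
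hypotheses uniformly.
\end{theorem}

\section{Preliminary results}\label{prelim}

We write $\pro_\x$ for the law of $(X_t)_{t\ge1}$ given the past $\x$,
and $\Omega_w$ for the set of pasts which end with $w$. We put
$\eta=e^{-ck}$, $L=k^2$ and $\bar f_t=f_t-\mu$.

We need four classical facts. First, if $\x$ and $\x'$ share their last
$j\ge0$ symbols, then
\begin{equation}\label{distortion}
\frac{d\pro_{\x'}}{d\pro_\x}(\omega)
=\prod_{t\ge0}\frac{p(\omega_{t+1}|\x'\omega_1\cdots\omega_t)}
{p(\omega_{t+1}|\x\omega_1\cdots\omega_t)}
=\exp\big(O(e^{-cj})\big),
\end{equation}
because the logarithm of the factor of index $t$ is at most
$\beta_{j+t}/\delta$ in modulus. In particular
$C^{-1}\pro\le\pro_\x\le C\pro$ on future events.

Second, the chain is the Gibbs measure of the H\"older potential
$\ln p$, and is therefore exponentially $\psi$-mixing (Bowen 1975, proof
of Proposition 1.14). This means that if $E$ depends on the symbols up
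to time $t$, and $F$ on the symbols from time $t+j$ on, with $j\ge1$,
then
\begin{equation}\label{psi}
|\pro(E\cap F)-\pro(E)\pro(F)|\le Ce^{-j/C}\,\pro(E)\pro(F).
\end{equation}

Third, it follows that $u(\x)=\sum_{t\ge1}\esp_\x(\bar f_t)$ is bounded.
With $u_t=u(\ldots,X_{t-1},X_t)$ we have Gordin's (1969) decomposition
\begin{equation}\label{gordin}
\bar f_t=\epsilon_t+u_{t-1}-u_t ,
\end{equation}
where the $\epsilon_t$ are bounded stationary ergodic martingale
differences with variance $\sigma^2$. In particular the sums of
$\bar f_t$ satisfy the central limit theorem.

Fourth, if $G_0$ is an integrable function of the chain and $G_t$ is its
shift by $t$, Kac's formula states that
\begin{equation}\label{kac}
\esp_w\sum_{t=1}^{R_1}G_t=\ell\,\esp(G_0).
\end{equation}

Let $Y_i=S_i-\mu D_i$ and $s^2=\esp_w(Y_1^2)$. Since $w$ is fixed and
$k\ge r$, the variable $Y_i$ is a function of $\xi_i$.

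\begin{lemma}\label{returns}
For $\x\in\Omega_w$ and $t\ge1$ the following hold.
\begin{enumerate}
\item[(a)] $D_1\ge k/2$ and $\pro_\x(D_1=t)\lesssim1/\ell$.
\item[(b)] $\pro_\x(D_1>tk\ell)+\pro_\x(|Y_1|>t\sqrt{k\ell})
\le Ce^{-t/C}$.
\item[(c)] $\esp_w(Y_1)=0$ and $s^2=(\sigma^2+o(1))\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $t\ge k$, an occurrence of $w$ ends at $t$ with probability at most
$C/\ell$, by (\ref{distortion}). If $t<k$, it can end at $t$ only if the
prefix of $w$ of length $k-t$ is also a suffix. Then
$k-t\le(2/\delta)\ln k$. In this case $X_1,\ldots,X_t$ must spell the
last $t$ symbols of $w$. By (\ref{distortion}) and ${\bf H_1}$ this has
probability at most $C\delta^{-(k-t)}/\ell\lesssim1/\ell$. This proves
(a).

Whatever the past, the next $k$ symbols spell $w$ with probability at
least $1/(C\ell)$. This gives the bound on $D_1$ in (b). The bound on
$Y_1$ follows from it and from Azuma's maximal inequality for the
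martingale in (\ref{gordin}), run up to time $tk\ell$.

Formula (\ref{kac}) gives $\esp_w(Y_1)=0$. By optional stopping and
(\ref{kac}), the second moment of $\sum_{t=1}^{R_1}\epsilon_t$ is
$\ell\sigma^2$. This sum differs from $Y_1$ by a bounded amount, and (c)
follows.
\end{proof}

Let $q$ be the law of $\xi_1$ under $\pro_w$. We put $y_i=Y_i/s$ and
$d_i=D_i/\ell$, except that either variable is replaced by $0$ if its
modulus exceeds $k^3$. By Lemma \ref{returns}(b) this truncation changes
the moments of any fixed order by negligible amounts. With overwhelming
probability it affects none of $\xi_1,\ldots,\xi_m$, and then
(\ref{abstractT}) agrees with the original definition of $T_J$.

\begin{lemma}\label{markov}
The excursions satisfy ${\bf M_2}$. For $\x\in\Omega_w$, the laws of
$(\xi_i)_{i>k}$ under $\pro_\x$ and under $\pro_w$ are at negligible
total variation distance. In particular ${\bf M_3}$ holds.
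\end{lemma}

\begin{proof}
The $R_i$, $i\ge0$, are stopping times at which the past belongs to
$\Omega_w$. By (\ref{distortion}),
\begin{equation}\label{onestep}
\pro_\x(\xi_1=\xi)=e^{O(\eta)}q(\xi),\qquad\x\in\Omega_w .
\end{equation}
Hence, after any past in $\Omega_w$, a group of at most $2k$ excursions
has density $e^{O(k\eta)}$ with respect to the product of copies of $q$.

Fix $\x^0\in\Omega_w$. Define $\widetilde\pro$ by giving $\Xi_1$ its
true law and drawing $\Xi_j$ as if the past were the concatenation
$\x^0\Xi_{j-1}$. By Lemma \ref{returns}(a), this past and the true one
share at least $k^2/2$ symbols. So the density of $\widetilde\pro$ with
respect to the true law is $\exp(O(me^{-ck^2/2}))$, and ${\bf M_2}$
holds.

For a function $g$ on $\Omega_w$, let $\|g\|$ be the supremum of
$e^{cj}|g(\x)-g(\x')|$ over $j\ge0$ and over pasts sharing their last
$k+j$ symbols. This seminorm bounds the oscillation of $g$. Let
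$\Lambda g(\x)=\esp_\x\,g(\x\xi_1)$. For two such pasts we have
$|g(\x\xi)-g(\x'\xi)|\le e^{-c(j+k/2)}\|g\|$, and the two laws of
$\xi_1$ are at distance $O(e^{-c(k+j)})$. Therefore
\begin{equation}\label{contraction}
\|\Lambda g\|\le Ce^{-ck/2}\|g\|.
\end{equation}
If $|G|\le1$, then $\esp_\x G(\xi_{k+1},\xi_{k+2},\ldots)=\Lambda^kg(\x)$,
where $g(\x)=\esp_\x G(\xi_1,\xi_2,\ldots)$ satisfies $\|g\|\le C$. By
(\ref{contraction}) the oscillation of $\Lambda^kg$ is negligible.
\end{proof}

The next two lemmas contain the main estimate. Let $\mathcal N_-$ be the
$\sigma$-field generated by $X_{1-L},\ldots,X_0$, and $\mathcal N_+$ the
one generated by $X_1,\ldots,X_L$. If $G_-$ is a function of
$(X_t)_{t\le0}$ and $G_+$ is a function of $(X_t)_{t\ge1}$, we measure
the influence of the symbols near the cut by
\[
\iota(G_\pm)=\esp_w\big|\esp_w(G_\pm|\mathcal N_\pm)-\esp_w(G_\pm)\big|.
\]

\begin{lemma}\label{seam}
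If $|G_\pm|\lesssim1$, then, up to a negligible term,
\[
|\cov_w(G_-,G_+)|\le C\eta\,\iota(G_-)\,\iota(G_+).
\]
\end{lemma}

\begin{proof}
Let $\nu_-$ and $\nu_+$ be the laws of the past and of the future under
$\pro_w$. Their joint law has density
\[
\Psi(\x,\omega)=\Big(\int\frac{d\pro_{\x'}}{d\pro_\x}(\omega)\,
\nu_-(d\x')\Big)^{-1}
\]
with respect to $\nu_-\otimes\nu_+$. By (\ref{distortion}),
$|\Psi-1|\le C\eta$. The product in (\ref{distortion}) changes by
$O(e^{-cL})$ if we modify $\x$ outside its last $L$ symbols, or $\omega$
after time $L$. So $\Psi$ is within a negligible uniform distance of an
$\mathcal N_-\otimes\mathcal N_+$-measurable function $\Psi_L$ with
$|\Psi_L-1|\le C\eta$.

We may assume that $G_\pm$ are centred. Up to a negligible term the
covariance equals
\[
\iint(\Psi_L-1)\,G_-G_+\,d\nu_-d\nu_+
=\iint(\Psi_L-1)\,\esp_w(G_-|\mathcal N_-)\,
\esp_w(G_+|\mathcal N_+)\,d\nu_-d\nu_+ ,
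\]
and the lemma follows.
\end{proof}

\begin{lemma}\label{influence}
Uniformly in $i,j\ge1$, and uniformly in $i,j\le0$,
\[
\iota(y_i)\lesssim\ell^{-1/2},\qquad
\iota(d_i)\lesssim\ell^{-1},\qquad
\iota(y_iy_j)\lesssim\ell^{-1}.
\]
Moreover $|\kappa|+|\rho|\lesssim\ell^{-1/2}$.
\end{lemma}

\begin{proof}
For $t\in\{2L,4L\}$ we build substitutes for the excursions which ignore
the symbols near the origin. Block $1$ runs from time $t+r$ to the end
of the first occurrence of $w$ contained in $(t,\infty)$. Blocks
$2,3,\ldots$ are the excursions which follow it. Block $0$ starts just
after the last occurrence of $w$ contained in $(-\infty,-t]$ and ends at
time $-t$. Blocks $-1,-2,\ldots$ are the excursions which precede it.

Let $sy_i^t$ be the sum of $\bar f$ over block $i$ and let $\ell d_i^t$
be its length, where $y_i^t$ and $d_i^t$ are replaced by $0$ if their
modulus exceeds $2k^3$. These variables depend only on the symbols in
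$(t,\infty)$ if $i\ge1$, and on those in $(-\infty,-t]$ if $i\le0$. The
omitted parts are
\[
e_1^t=\frac1s\sum_{0<j<t+r}\bar f_j,\qquad
e_0^t=\frac1s\sum_{-t<j\le0}\bar f_j,\qquad
e_i^t=0\quad(i\ne0,1),
\]
and $|e_i^t|\lesssim\ell^{-1/2}$.

By Lemma \ref{returns}(a) and stationarity, $\min(D_0,D_1)>5L$ outside
an event of probability $\Ot(1/\ell)$. Hence, for given $i$ and $j$,
outside an event of probability $\Ot(1/\ell)$,
\begin{gather}
y_i=y_i^t+e_i^t,\qquad d_i=d_i^t+\Ot(1/\ell),\label{split1}\\
y_iy_j=y_i^{2L}y_j^{2L}+e_i^{2L}y_j^{4L}+e_j^{2L}y_i^{4L}+\Ot(1/\ell).
\label{split2}
\end{gather}
All the variables are $\Ot(1)$, so these identities hold in
$L^1(\pro_w)$ with an error $\Ot(1/\ell)$. In particular
\begin{equation}\label{smallmean}
|\esp_w(y_i^{4L})|\lesssim\ell^{-1/2}.
\end{equation}

By (\ref{psi}), applied twice, the symbols in the three intervals
$(-\infty,-t]$, $[-t+L,t-L]$ and $(t,\infty)$ are independent up to a
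negligible relative error. The event which defines $\pro_w$ depends on
the middle interval. So the same is true under $\pro_w$, and the outer
symbols have the same law under $\pro$ and $\pro_w$, up to a negligible
error.

Taking $t=2L$, we see that $y_i^{2L}$, $d_i^{2L}$ and $y_i^{2L}y_j^{2L}$
have negligible influence. Taking $t=4L$ and using (\ref{smallmean}), we
see that the conditional expectation of $e_i^{2L}y_j^{4L}$ given the
symbols in $[-3L,3L]$ is $\Ot(1/\ell)$. The bounds on $\iota$ now follow
from (\ref{split1}) and (\ref{split2}).

For the last assertion, let $\xi$ be the excursion which contains time
$0$ under $\pro$. By (\ref{kac}), for a bounded function $G$ of an
excursion,
\[
\esp_w\big(s^{-1}Y_1G(\xi_1)\big)
=(\ell/s)\,\esp\big(\bar f_0\,G(\xi)\big).
\]
So it is enough to show that $\esp(\bar f_0G(\xi))=\Ot(1/\ell)$ for
$G=d$ and for $G=y^2$. The $\pro$-probability that an occurrence of $w$
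ends in $[-5L,5L]$ is $\Ot(1/\ell)$. So is the probability of a
truncation, by the previous paragraphs for the substitutes, and by
(\ref{kac}) and Lemma \ref{returns}(b) for $\xi$. Outside these events
$d(\xi)=d_0^{2L}+d_1^{2L}+\Ot(1/\ell)$ and
\[
y(\xi)^2=(y_0^{2L}+y_1^{2L})^2
+2(e_0^{2L}+e_1^{2L})(y_0^{4L}+y_1^{4L})+\Ot(1/\ell).
\]
Multiply by $\bar f_0$ and integrate. The terms which depend only on the
symbols outside $(-2L,2L]$ give a negligible contribution, since
$\esp(\bar f_0)=0$. The cross term gives $\Ot(1/\ell)$, by the near
independence for $t=4L$ and by (\ref{smallmean}).
\end{proof}

The last lemma of this section replaces Cram\'er's condition. For a real
number $\vartheta$, let $\chi_\vartheta(a,b)$ be the variance under $q$
of $e^{\ii(az+bz^2)}$, where $z=y-\vartheta d$.

\begin{lemma}\label{smooth}
Let $|\vartheta|\le1$, $a\in\mathbb R$ and $|b|\le2$. Then
$b^2\lesssim\chi_\vartheta(a,b)$. If $|a|\le2e^{\sqrt k}$, then also
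$\min(a^2,1)\lesssim\chi_\vartheta(a,b)$. Finally,
$\var_q\Pi(y)\ge k^{-C}$ for every real monic cubic polynomial $\Pi$.
\end{lemma}

\begin{proof}
Let $C_1$ be a large constant, $e^{-2\sqrt k}\le\tau\le k^{-C_1}$ and
$N=[\tau^2\ell]$. Note that $N\to\infty$. Take independent strings
$\zeta_0,\zeta_1,\zeta_0',\zeta_1'$ distributed as $(X_1,\ldots,X_N)$,
an independent sequence $\omega$ distributed as $(X_t)_{t\ge1}$, and a
fixed string $o$ of length $r$. For $i,j\in\{0,1\}$, let $\xi^{ij}$ be
the first excursion of the sequence $\zeta_i\,o\,\zeta_j'\,o\,\omega$,
placed after $w$. By (\ref{distortion}) and ${\bf H_1}$, the law of
$\xi^{ij}$ is at most $Cq$.

If $C_1$ is large enough, Lemma \ref{returns} shows that, with
probability tending to $1$, the four excursions are longer than
$2N+2r+k$ and none of them is truncated. They then end at the same
occurrence of $w$, which lies inside $\omega$. Hence they have the same
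length, and
\[
z(\xi^{ij})=B_i+B_j'+B''.
\]
Here $sB_i$ is the sum of $\bar f$ over the first $N+r$ positions and
depends only on $\zeta_i$, while $sB_j'$ is the sum over the next $N+r$
positions and depends only on $\zeta_j'$. The term $B''$ is common to
the four. By the central limit theorem and Lemma \ref{returns}(c), the
independent variables $(B_0-B_1)/\tau$ and $(B_0'-B_1')/\tau$ converge
in law to $\mathcal N(0,2)$. So there is an event $E$, of probability at
least $1/C$, on which the above decomposition holds and both $B_0-B_1$
and $B_0'-B_1'$ lie in $[\tau,2\tau]$.

Let $G=e^{\ii(az+bz^2)}$ and $G_{ij}=G(\xi^{ij})$. On $E$,
\[
\frac{G_{00}G_{11}}{G_{01}G_{10}}
=\exp\big(2\ii b(B_0-B_1)(B_0'-B_1')\big),
\]
and therefore
\[
|b|\tau^2\le|G_{00}G_{11}-G_{01}G_{10}|\le\sum_{i,j}|G_{ij}-q(G)|.
\]
Squaring and integrating gives $b^2\tau^4\le C\chi_\vartheta(a,b)$. The
first assertion follows with $\tau=k^{-C_1}$.

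For the second, take $b=0$ and $\tau=k^{-C_1}/\max(1,|a|)$. On $E$ we
have $|G_{00}-G_{10}|\ge|a|\tau/2$, so that
$\min(a^2,1)\lesssim\chi_\vartheta(a,0)$. For general $b$, the first
assertion gives
\[
\chi_\vartheta(a,0)\le2\chi_\vartheta(a,b)+2b^2q(z^4)
\lesssim\chi_\vartheta(a,b).
\]

For the third, repeat the construction with three pairs of strings,
$\vartheta=0$ and $\tau=k^{-C_1}$. The alternating sum of $\Pi(y)$ over
the eight excursions is six times the product of the three differences.
It is at least $6\tau^3$ with probability at least $1/C$. Hence
$\tau^6\le C\var_q\Pi(y)$.
\end{proof}

\section{Proof of Theorem \ref{edge}}\label{proofedge}

Since $m\le e^{\alpha_1k}$, passing from $\pro$ to $\widetilde\pro$
changes probabilities, and the moments of fixed order of the sums below,
by negligible amounts. With respect to the product of copies of $q$, the
law $\widetilde\pro$ has a density $\prod_{j=1}^MK_j(\Xi_{j-1},\Xi_j)$,
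where $K_j\to1$ uniformly. Here and below a function of $(\Xi_0,\Xi_1)$
means a function of $\Xi_1$ alone.

\begin{lemma}\label{cumulants}
Let $\Sigma=\sum_{j=1}^MF_j(\Xi_{j-1},\Xi_j)$, where the $F_j$ are real
and $|F_j|\le B$. Then $\log\widetilde\esp(e^{z\Sigma})$ is analytic and
bounded by $M$ in the disc $|z|\le1/(100B)$. Consequently the cumulant
of order $j$ of $\Sigma$ is at most $j!\,M(100B)^j$ in modulus, and
$|\Sigma-\widetilde\esp\Sigma|\lesssim B\sqrt M$ with overwhelming
probability.
\end{lemma}

\begin{proof}
In the disc we have $|K_je^{zF_j}-1|\le1/20$. Denote also by $q$ the
product law of a group. Put $g_M=1$ and
\[
g_{j-1}(\Xi)=\int K_j(\Xi,\Xi')\,e^{zF_j(\Xi,\Xi')}g_j(\Xi')\,q(d\Xi'),
\qquad a_j=q(g_j).
\]
Suppose that $a_j\ne0$ and $|g_j|\le2|a_j|$, as is the case for $j=M$.
Then $|g_{j-1}-a_j|\le|a_j|/10$. So $|a_{j-1}/a_j-1|\le1/10$, and the
assumption holds for $j-1$. Thus $\widetilde\esp(e^{z\Sigma})=a_0$ is a
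product of $M$ analytic factors, each within $1/10$ of $1$. This proves
the first assertion, and Cauchy's estimate gives the second.

For $z=\pm1/(200B\sqrt M)$ the bound on the cumulants gives
$\widetilde\esp\exp(z(\Sigma-\widetilde\esp\Sigma))\le e$. By Markov's
inequality, $|\Sigma-\widetilde\esp\Sigma|>200k^2B\sqrt M$ has
negligible probability.
\end{proof}

Call \emph{free} the first term of each group with an even index. There
are at least $m/(3k)$ free variables, at mutual distances at least $2k$.
Each factor $K_j$ contains at most one of them, and each of them appears
in at most two factors. Hence, under $\widetilde\pro$ and given all the
other variables, the free variables are independent, each with a law at
least $q/2$. Since $\var(G)=\min_z\esp|G-z|^2$, a function of a free
variable has a conditional variance at least half of its variance under
$q$.

By monotonicity it is enough to prove the theorem for $1/k\le|x|\le k$.
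Fix such an $x$ and put
\begin{gather*}
W=\frac1{\sqrt m}\sum_iy_i,\qquad
Q=\frac1{\sqrt m}\sum_{|i-j|\le J}\big(y_iy_j-\esp(y_iy_j)\big),\qquad
\rho_J=\sum_{|j|\le J}\esp(y_0d_j),\\
W'=Q-2\rho_JW,\qquad\lambda=\frac x{2\sqrt{v_Jm}},\qquad
U=W-\lambda W'.
\end{gather*}
Two indices at distance at most $J$ belong to the same group or to
adjacent groups, so Lemma \ref{cumulants} applies to all such sums. With
overwhelming probability $|W|+|Q|\lesssim1$,
$m^{-1}\sum_id_i=1+\Ot(m^{-1/2})$ and
$m^{-1}\sum_{|i-j|\le J}y_id_j=\rho_J+\Ot(m^{-1/2})$. On this event
$\vartheta=W/\sqrt m+\Ot(1/m)$ and
\[
\frac1m\sum_{|i-j|\le J}z_iz_j=v_J+\frac{W'}{\sqrt m}+\Ot(1/m).
\]
Taking the square root we obtain, up to negligible terms,
\begin{equation}\label{sandwich}
\widetilde\pro\Big(U\le x\sqrt{v_J}-\frac{k^C}m\Big)\le\pro(T_J\le x)
\le\widetilde\pro\Big(U\le x\sqrt{v_J}+\frac{k^C}m\Big).
\end{equation}
It remains to expand the law of $U$. Let $\Gamma_j$ be its cumulants
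under $\widetilde\pro$, and put $\mathcal R=1/m+\Theta/\sqrt m$.

\begin{lemma}\label{three}
The cumulant $\Gamma_1$ is negligible, and
\[
\Gamma_2=v-\frac{x(\kappa-2\rho)}{\sqrt m}+\Ot(\mathcal R),\qquad
\Gamma_3=\frac\kappa{\sqrt m}+\Ot(\mathcal R).
\]
\end{lemma}

\begin{proof}
The first assertion follows from ${\bf M_1}$. By ${\bf M_1}$ and
${\bf M_3}$, the expectation of a product of two or three $y_i$ is
negligible if its ordered indices have a gap larger than $k$. Among the
remaining $O(mk^2)$ triples, the $m$ diagonal ones give $\kappa$ each,
and the others give at most $\Theta$ each. Hence
\begin{gather*}
\var(W)=v+\Ot(1/m),\qquad\cov(W,Q)=\kappa+\Ot(\Theta+1/m),\\
\esp(W^3)=\kappa/\sqrt m+\Ot(\mathcal R).
\end{gather*}
Also $\rho_J=\rho+\Ot(\Theta)$ and $\var(W')\lesssim1$. So
$\Gamma_2=v-2\lambda(\kappa-2\rho v)+\Ot(\mathcal R)$. Since
$|v-1|(|\kappa|+|\rho|)\le\Theta$, we may replace $v$ and $v_J$ by $1$
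in the second term.

By Lemma \ref{cumulants}, the third cumulant of $W+zW'$ is
$\Ot(m^{-1/2})$ for $-1\le z\le1$. The same is then true of the
coefficients of this cubic polynomial in $z$. As
$\lambda=\Ot(m^{-1/2})$, we get $\Gamma_3=\esp(W^3)+\Ot(1/m)$.
\end{proof}

\begin{lemma}\label{high}
For $m^{1/10}\le|t|\le m/k$, the function
$\widetilde\esp(e^{\ii tU})$ is uniformly negligible.
\end{lemma}

\begin{proof}
Condition on the variables which are not free. No term of $U$ contains
two free variables. So $tU$ is a constant plus a sum, over the free
indices $i$, of terms $a_iy_i+by_i^2$, with
\[
a_i=\frac t{\sqrt m}\big(1+\Ot(m^{-1/2})\big),\qquad
b=-\frac{t\lambda}{\sqrt m}.
\]
We have $|a_i|\le m$ and $|b|\le1$. If $|a_i|\le e^{\sqrt k}$ we use
$\min(a_i^2,1)\ge m^{-4/5}/4$. Otherwise we use
$|b|\ge|\lambda a_i|/2\ge e^{\sqrt k}/(5k\sqrt m)$, which holds because
$|x|\ge1/k$. In both cases ${\bf M_4}$ gives
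$\chi(a_i,b)\ge e^{\sqrt k}/m$. The conditional characteristic function
is therefore bounded in modulus by
\[
\prod_{i\text{ free}}\big(1-\chi(a_i,b)/2\big)^{1/2}
\le\exp\big(-e^{\sqrt k}/(12k)\big).\qedhere
\]
\end{proof}

For $|t|\le m^{1/10}$, Lemma \ref{cumulants} shows that the cumulants of
order at least four contribute $\Ot(t^4/m)$ to
$\log\widetilde\esp(e^{\ii tU})$. Hence
\[
\widetilde\esp(e^{\ii tU})=e^{-\Gamma_2t^2/2}
\Big(1+\frac{\Gamma_3(\ii t)^3}6+\Ot\Big(\frac{|t|+t^6}m\Big)\Big),
\]
where $\Gamma_2\to1$. We combine this with Lemma \ref{high} and apply
Esseen's smoothing inequality (Feller 1971, Section XVI.3) with the
cutoff $m/k$. Uniformly in $x'\in\mathbb R$,
\[
\widetilde\pro\big(U\le x'\sqrt{\Gamma_2}\big)
=\Phi(x')-\frac{\Gamma_3}{6\Gamma_2^{3/2}}(x'^2-1)\phi(x')+\Ot(1/m).
\]
By Lemma \ref{three}, the two thresholds in (\ref{sandwich}) correspond
to
\[
x'=x\sqrt{v_J/v}+\frac{x^2(\kappa-2\rho)}{2\sqrt m}+\Ot(\mathcal R).
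\]
We expand by Taylor's formula, replacing again $v$ and $v_J$ by $1$ in
the terms which contain $\kappa$ or $\rho$. Since
\[
\frac{x^2}2(\kappa-2\rho)-\frac\kappa6(x^2-1)
=\frac\kappa6(2x^2+1)-\rho x^2,
\]
this proves Theorem \ref{edge}.

\section{Proof of Theorem \ref{main}.}\label{proofmain}

We apply Theorem \ref{edge} first to the excursions and then to their
bootstrap copies.

\begin{lemma}\label{real}
Under $\pro_w$ the excursions satisfy ${\bf M_1}$--${\bf M_4}$, and
\[
|v-1|\lesssim\eta\,\ell^{-1},\qquad\Theta\lesssim\eta\,\ell^{-3/2}.
\]
\end{lemma}

\begin{proof}
Consider a product $y_iy_j$, $y_id_j$ or $y_iy_jy_l$ whose indices are
not all equal. By stationarity we may assume that the cut at time $0$
separates a single factor $y$ from the other factors. As $q(y)$ is
negligible, the expectation of the product is a covariance across the
cut, up to a negligible term. Lemmas \ref{seam} and \ref{influence} give
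\[
|\esp_w(y_iy_j)|\lesssim\eta\,\ell^{-1},\qquad
|\esp_w(y_id_j)|\lesssim\eta\,\ell^{-3/2},\qquad
|\esp_w(y_iy_jy_l)|\lesssim\eta\,\ell^{-3/2}.
\]
Together with $|\kappa|+|\rho|\lesssim\ell^{-1/2}$, this proves the two
bounds. Now ${\bf M_1}$ follows from Lemma \ref{returns}, ${\bf M_2}$
and ${\bf M_3}$ from Lemma \ref{markov}, and ${\bf M_4}$ from Lemma
\ref{smooth}.
\end{proof}

Let $\hat q$ be the empirical law of $\xi_1,\ldots,\xi_m$. With
$\vartheta$ as in (\ref{abstractT}) and $z=y-\vartheta d$, put
\[
\hat y=\frac z{\hat q(z^2)^{1/2}},\qquad\hat d=\frac d{\hat q(d)},\qquad
\hat\kappa=\hat q(\hat y^3),\qquad\hat\rho=\hat q(\hat y\hat d).
\]
When no excursion of the sample is truncated, $T^*$ is the statistic
(\ref{abstractT}) with $J=0$, for the functions $\hat y,\hat d$ and an
independent sequence with law $\hat q$.

\begin{lemma}\label{boot}
On a set of samples of overwhelming probability, this independent
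sequence satisfies ${\bf M_1}$--${\bf M_4}$ uniformly, with $v=1$ and
$\Theta=0$, and
\[
|\hat\kappa-\kappa|+|\hat\rho-\rho|\lesssim m^{-1/2}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{cumulants}, with overwhelming probability all the moments
of $(y,d)$ of order at most three under $\hat q$ are within
$\Ot(m^{-1/2})$ of those under $q$. Then $\vartheta$, $\hat q(z^2)-1$
and $\hat q(d)-1$ are $\Ot(m^{-1/2})$. This proves everything except
${\bf M_4}$.

Fix deterministic numbers $|a|\le2m$, $|b|\le2$ and $|\vartheta|\le1$,
and let $G=e^{\ii(az+bz^2)}$ with $z=y-\vartheta d$. The variables
$V_j=|G(\xi_{2j-1})-G(\xi_{2j})|^2/4$, for $j\le m/2$, lie in $[0,1]$,
and
\[
\var_{\hat q}(G)\ge\frac2m\sum_jV_j .
\]
By (\ref{onestep}), the conditional mean of $V_j$ given the earlier
excursions is at least $\chi_\vartheta(a,b)/4$. Since $e^{-V}\le1-V/2$
on $[0,1]$,
\[
\esp_w\exp\Big(-\sum_jV_j\Big)
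\le\exp\big(-[m/2]\,\chi_\vartheta(a,b)/8\big).
\]
By Markov's inequality, outside an event of probability $e^{-k^2}$,
\[
\var_{\hat q}(G)\ge\frac{\chi_\vartheta(a,b)}{10}-\frac{2k^2}m .
\]
With overwhelming probability this holds at all the $O(m^{13})$ points
of a grid of mesh $m^{-4}$ in $(a,b,\vartheta)$. Both sides have
Lipschitz constant $\Ot(m)$ in these parameters. So the inequality holds
for all their values, with $3k^2$ in place of $2k^2$. In particular it
holds for the random value of $\vartheta$. As $\hat q(z^2)\to1$, Lemma
\ref{smooth} gives ${\bf M_4}$.
\end{proof}

Put $\mathcal E=\Phi+\pi_{\kappa,\rho}/\sqrt m$. Theorem \ref{edge} and
the two lemmas give, uniformly in $|x|\ge1/k$,
\begin{align}
\pro_w(T_J\le x)&=\mathcal E(x)+\Phi\big(x\sqrt{v_J/v}\big)-\Phi(x)
+\Ot(\mathcal B_k),\label{realexp}\\
\pro^*(T^*\le x)&=\mathcal E(x)+\Ot(1/m),\label{bootexp}
\end{align}
the second with overwhelming probability. The difference
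$\Phi(x\sqrt{v_J/v})-\Phi(x)$ vanishes for $J=k$ and is $\Ot(\eta/\ell)$
for $J=0$. Hence both distribution functions are within
$\mathcal B=k^C\mathcal B_J$ of $\mathcal E$, and
$\Delta_J\lesssim\mathcal B_J$.

The function $\mathcal E$ is continuous and tends uniformly to $\Phi$.
So there are deterministic points $x_\pm$ with
$\mathcal E(x_\pm)=\gamma\pm2\mathcal B$, and they tend to
$\Phi^{-1}(\gamma)\ne0$. By (\ref{bootexp}), $x_-\le t^*_\gamma\le x_+$
with overwhelming probability. Then (\ref{realexp}) gives
$|\pro_w(T_J\le t^*_\gamma)-\gamma|\le4\mathcal B$. This completes the
proof of Theorem \ref{main}.

\begin{proof}[Proof of Corollary \ref{rates}]
For the prefix of length $j<k$ of the initial string to be a suffix,
each of the last $j$ symbols must repeat an earlier one. This has
probability at most $(1-\delta)^j$. So the initial string fails to be
simple with probability $O(k^{-2})$. By the Borel--Cantelli lemma,
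almost surely $\Delta_J\lesssim\mathcal B_J$ for all large $k$. By the
Shannon--McMillan--Breiman theorem, $\ell=e^{hk+o(k)}$ almost surely.
Hence $n=e^{(\alpha+h)k+o(k)}$ when $m=[e^{\alpha k}]$, and (i) and (ii)
follow by substitution.

For (iii), Lemma \ref{markov} shows that conditioning on $\xi_1$ has a
negligible effect on the law of $(\xi_i)_{i\ge k+2}$. So Theorem
\ref{main} applies with $m$ treated as given. By Lemma \ref{returns} and
the Borel--Cantelli lemma, $k^{-C}\le D_1/\ell\le k^3$ for all large
$k$, almost surely. Thus $m=\ell K$ or $m=\ell^3K$, with
$\ln K=\sqrt k+O(\ln k)$. In the first case
$\sqrt n\,\mathcal B_0=K^{-1/2}+\eta K^{1/2}$. In the second
$n^{3/4}\mathcal B_k=K^{-1/4}+\eta K^{1/4}$. Both expressions tend to
zero faster than any power of $k$.
\end{proof}

\section{Proof of Theorem \ref{sharp}.}\label{proofsharp}

The term $1/m$ comes from the fluctuations of $\hat\kappa$. To separate
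them from the remainder in (\ref{bootexp}) we use the parity of the
terms in an Edgeworth expansion (see Hall 1992). Fix a smooth odd
function $g$, whose derivative has compact support in $\{|x|\ge1\}$,
such that
\begin{equation}\label{test}
\int g'(x)\phi(x)\,dx=-6,\qquad\int x^2g'(x)\phi(x)\,dx=0 .
\end{equation}

\begin{lemma}\label{odd}
With overwhelming probability,
$\esp^*g(T^*)=\hat\kappa/\sqrt m+\Ot(m^{-3/2})$.
\end{lemma}

\begin{proof}
We work on the set of samples of Lemma \ref{boot}. Let
$V\in\mathbb R^5$ be the centred sum of the vectors
$(\hat y,\hat d,\hat y^2,\hat y\hat d,\hat d^2)(\xi^*_i)$, divided by
$\sqrt m$. By Hoeffding's inequality, $|V|\lesssim1$ with overwhelming
$\pro^*$-probability. On this event Taylor's formula gives
\[
T^*=V_1+m^{-1/2}P_2(V)+m^{-1}P_3(V)+\Ot(m^{-3/2}),
\]
where $P_2(V)=-V_1(V_3-2\hat\rho V_1)/2$ and $P_3$ is a homogeneous
cubic polynomial with coefficients $\Ot(1)$. Therefore
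$g(T^*)=\sum_{i=0}^2m^{-i/2}g_i(V)+\Ot(m^{-3/2})$, with
\[
g_0=g(V_1),\qquad g_1=g'(V_1)P_2,\qquad
g_2=g'(V_1)P_3+g''(V_1)P_2^2/2 .
\]
The functions $g_0$ and $g_2$ are odd and $g_1$ is even. We multiply
them by a smooth even cutoff, equal to $1$ on the ball of radius $k^C$
and supported in the ball of twice this radius. For $C$ large this has a
negligible effect on all the expectations in this proof. We can then
write $g_i(V)=\int\hat g_i(t)e^{\ii t\cdot V}dt$, with
$\int|\hat g_i(t)|(1+|t|)^{15}dt\lesssim1$.

Let $N$ be a centred Gaussian vector with the covariance of $V$ and with
characteristic function $\varphi_0$. For all $t\in\mathbb R^5$,
\[
\esp^*(e^{\ii t\cdot V})=\sum_{j=0}^2m^{-j/2}\varphi_j(t)
+\Ot\big(m^{-3/2}(1+|t|)^{15}\big).
\]
Here $\varphi_1/\varphi_0$ is the cubic term in the cumulant expansion
of one summand, and $\varphi_2/\varphi_0$ is an even polynomial of
degree at most six with coefficients $\Ot(1)$. For $|t|\le m^{1/10}$
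this is the usual expansion in cumulants. For larger $|t|$ the remainder
dominates all the other terms.

The product $\hat g_i\varphi_j$ is odd when $i+j$ is even, and its
integral then vanishes. So, up to $\Ot(m^{-3/2})$, only the two terms
with $i+j=1$ remain:
\[
\esp^*g(T^*)=\frac1{\sqrt m}\Big(\frac{\hat\kappa}6\,\esp\,g'''(N_1)
+\esp\big(g'(N_1)P_2(N)\big)\Big)+\Ot(m^{-3/2}).
\]
Since $\esp(N_3|N_1)=\hat\kappa N_1$, the second expectation is a
multiple of $\esp(N_1^2g'(N_1))$, which is $0$ by (\ref{test}). The
first is $\esp((N_1^2-1)g'(N_1))=6$.
\end{proof}

We now prove (i). Integration by parts gives
$|\esp^*g(T^*)-\esp_wg(T_J)|\le C\Delta_J$. Expanding
$\hat\kappa=\hat q(z^3)/\hat q(z^2)^{3/2}$ we find, with overwhelming
probability, $\hat\kappa=\hat q(\Pi(y))+\Ot(1/m)$, where
\[
\Pi(y)=y^3-3q(y^2d)\,y-\tfrac32\kappa\,(y^2-1-2\rho y)
\]
is a deterministic monic cubic polynomial. By Lemma \ref{odd},
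\begin{equation}\label{lower}
Cm\Delta_J\ge\Big|\frac1{\sqrt m}\sum_{i\le m}\Pi(y_i)
-m\,\esp_wg(T_J)\Big|-\frac{k^C}{\sqrt m}.
\end{equation}
Pass to $\widetilde\pro$ and condition on the variables which are not
free. The sum in (\ref{lower}) becomes a constant plus at least $m/(3k)$
independent terms. These are $\Ot(1)$, and by Lemma \ref{smooth} each
has variance at least $k^{-C}$. By the Berry--Esseen theorem, for $C'$
large enough, the probability that $m^{-1/2}\sum_i\Pi(y_i)$ falls in a
given interval of length $k^{-C'}$ tends to zero, uniformly in the
interval. As $\esp_wg(T_J)$ is deterministic, (i) follows.

We turn to the chain (\ref{example}). Put $\theta=e^{-c}$,
$\lambda=(1-\theta)/10$ and $H_t=\sum_{j\ge0}\theta^jX_{t-j}$. The
conditional mean of $X_t$ given the past is $\lambda H_{t-1}$, which is
at most $1/10$ in modulus, and that of $H_t$ is
$(\theta+\lambda)H_{t-1}$. Hence $\beta_l=\theta^l/10$ and $\mu=0$, and
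in (\ref{gordin}) we have
\[
u_t=\frac{\lambda H_t}{1-\theta-\lambda}=\frac{H_t}9,\qquad
\epsilon_t=\frac{10}9(X_t-\lambda H_{t-1}).
\]
So the three hypotheses hold.

\begin{lemma}\label{bias}
For the chain (\ref{example}), $v-1\ge\eta/(C\ell)$.
\end{lemma}

\begin{proof}
We first show that $\cov_w(X_i,X_j)\ge0$ for $i,j\le0$. Given a past,
the logarithm of the probability of $(x_1,\ldots,x_N)$ is
$\sum_t\ln(1+\lambda x_tH_{t-1})$, up to a constant. Regard it as a
function on $[-1,1]^N$. For $i<j$, its mixed derivative in $x_i$ and
$x_j$ has a positive contribution from $t=j$ and negative contributions
from $t>j$. It is at least
\[
\frac{\lambda\theta^{j-1-i}}{1.21}
-\sum_{t>j}\frac{\lambda^2\theta^{2t-2-i-j}}{0.81}
\ge\lambda\theta^{j-i}\Big(\frac1{1.21}-\frac1{8.1}\Big)>0 .
\]
So the law is log-supermodular, and it remains so when its last $k$
symbols are conditioned to spell $w$. Under such a law increasing
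functions are non-negatively correlated (Fortuin, Kasteleyn and Ginibre
1971). Moving the origin to $N$ and letting $N\to\infty$ proves the
claim.

By (\ref{gordin}) and optional stopping,
$\esp_\x(Y_1+\cdots+Y_k)=u(\x)-\Lambda^ku(\x)$ for $\x\in\Omega_w$. The
oscillation of $\Lambda^ku$ is negligible by (\ref{contraction}), and
$H_0-\eta H_{-k}$ is constant on $\Omega_w$. Therefore, up to a
negligible term,
\[
v-1=\frac2{s^2}\cov_w(Y_0,u_0)=\frac{2\eta}{9s^2}\cov_w(Y_0,H_{-k}).
\]
By (\ref{split1}), $Y_0=sy_0^{2L}+\sum_{-2L<t\le0}X_t$, with an error
$\Ot(\ell^{-1/2})$ in $L^1(\pro_w)$. The covariance of $y_0^{2L}$ and
$H_{-k}$ is negligible, because $H_{-k}$ is within a negligible distance
of an $\mathcal N_-$-measurable variable. Using the claim,
\[
\cov_w(Y_0,H_{-k})\ge\var_w(X_{-k})-o(1).
\]
By (\ref{distortion}), each value of $X_{-k}$ has $\pro_w$-probability
at least $1/C$. Lemma \ref{returns}(c) completes the proof.
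\end{proof}

Take $J=0$ and $x=1$ in (\ref{realexp}) and (\ref{bootexp}). By Lemma
\ref{bias}, with overwhelming probability,
\[
\Delta_0\ge\frac\eta{C\ell}-\frac{k^C}m .
\]
If the first term is at least twice the second, this gives
$\Delta_0\ge k^{-C}\mathcal B_0$. Otherwise $\mathcal B_0\lesssim1/m$,
and (i) gives the same conclusion. This completes the proof of Theorem
\ref{sharp}.

\end{document}
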